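\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{A Linear Cost Can Make Submodular Maximization Inapproximable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many selection problems ask for a feasible set $Q$ that maximizes $f(Q)-c(Q)$, where $f$ is monotone submodular and $c$ is a linear cost. Nikolakaki, Ene and Terzi showed that several algorithms for maximizing $f$ also handle this objective once the cost is scaled by a constant. Other algorithms have since been adapted one at a time. We ask whether there is a general principle behind these results: if monotone submodular functions can be approximately maximized under a constraint, can they also be balanced against a cost?

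We show that there is no such principle. We construct an explicit downward-closed constraint on $n$ elements under which every monotone submodular function has a deterministic polynomial-time $(1-\frac1e)$-approximation. Under the same constraint, and with equal costs for all elements, the guarantee $f(Q)-c(Q)\ge n^{-1/200}f(\opt)-n^{1/60}c(\opt)$ requires $2^{n^{\Omega(1)}}$ value queries. A variant is NP-hard for explicit coverage functions. The proof rests on an inequality for submodular functions on the faces of a hypercube. On the positive side, we give a reduction that works for every downward-closed constraint and loses a factor $O(n^{1/3})$. The worst-case price of a linear cost is therefore $n^{\Theta(1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a selection problem we choose a set $Q$ from a family $\I$ of feasible subsets of a ground set. The benefit of $Q$ is often a monotone submodular function $f(Q)$, such as the number of skills that a team covers. When the elements must be paid for, the natural objective is the \emph{profit}
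\begin{equation}\label{eq:profit}
g(Q)=f(Q)-c(Q),
\end{equation}
where $c$ is non-negative and linear. Profit can be negative, so algorithms are measured by guarantees of the form $g(Q)\ge\alpha f(\opt)-c(\opt)$.

Nikolakaki, Ene and Terzi~\cite{NET} proposed a framework for this objective: multiply the cost by a constant and run an algorithm that was designed for $f$ alone. They obtained a constant $\alpha$ for cardinality and matroid constraints, and in the online and streaming models. The attraction of the framework is that it reuses the large body of work on submodular maximization. However, each use of it needs a new analysis, and so do the other known methods for handling costs. One would like a single theorem saying that any good algorithm for $f$ yields a good algorithm for $f-c$. For linear $f$ this holds trivially under every downward-closed constraint, because the cost can be absorbed into the weights.

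\spara{Conceptual contributions:} Our main result is that no such theorem holds for submodular $f$.

\begin{thm}\label{thm:main}
For infinitely many $n$ there is an explicit downward-closed family $\I$ on $n$ elements, with a polynomial-time membership test, that has the following properties.
\begin{enumerate}
\item[(a)] A deterministic polynomial-time algorithm maximizes every non-negative monotone submodular function over $\I$ within a factor $1-1/e$.
\item[(b)] Consider any randomized algorithm that makes at most $2^{n^{1/160}}$ value queries and returns $Q\in\I$. There are a non-negative monotone submodular $f$ and a cost $c$, equal on all elements, such that
\[
\E[f(Q)-c(Q)]<n^{-1/200}f(\opt)-n^{1/60}c(\opt).
\]
\item[(c)] There is an integer $k$ for which no such algorithm approximates $\max\{f(Q):Q\in\I,\ |Q|\le k\}$ within a factor $n^{-1/200}$, even if it may return $n^{1/60}k$ elements.
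\end{enumerate}
\end{thm}

The lower bounds are unconditional. They hold for algorithms that know $\I$ completely and have unlimited running time, so they exclude all reductions, black-box or not. They also allow the cost of the optimum to be scaled by a polynomial factor. Part~(c) shows that the hard-budget form of the problem behaves in the same way as the priced form.

The source of the separation is structural. The best profit available inside a set can be polynomially far from every monotone submodular function, even when $f$ is a coverage function and the costs are tiny (Theorem~\ref{thm:surrogate}). Thus the cost cannot be folded into a monotone submodular objective in any way.

\spara{Algorithmic contributions:} Part~(a) needs an algorithm for a constraint that contains a hard search problem. Our algorithm runs Greedy over bundles of elements. We show that afterwards only polynomially many of the hard solutions can be substantially better than the greedy set, and that list decoding finds all of them.

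We also give a reduction that is universal. It turns any $\gamma$-approximation for monotone submodular maximization, under any downward-closed constraint, into a guarantee with $\alpha=\gamma/(11n^{1/3})$ (Theorem~\ref{thm:peel}). A polynomial loss is therefore both necessary and sufficient.

\spara{Limitations:} The exponents in our upper and lower bounds do not match. The constraint in Theorem~\ref{thm:main} is built for the proof, and the theorem does not affect the known results for particular constraints such as matroids.

\section{Related work}\label{sec:related}

\spara{Algorithms for submodularity minus cost:} Sviridenko, Vondr\'ak and Ward~\cite{SVW} and Feldman~\cite{Fel} obtain $\alpha$ arbitrarily close to $1-1/e$ for matroids. Harshaw et al.~\cite{HFWK} give fast algorithms for a cardinality constraint, and Kazemi et al.~\cite{KMFK} give streaming and distributed ones. The cost-scaled algorithms of~\cite{NET} are used in procurement auctions by Deng et al.~\cite{DKM}. The online rule of~\cite{NET} also appears, as an approximate demand oracle, in the work of Cai, Thomas and Weinberg~\cite{CTW}. All of these results concern specific constraints.

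\spara{Hardness caused by costs:} Bodek and Feldman~\cite{BF} and Qi~\cite{Qi} prove lower bounds for sums of submodular and linear functions. For instance, without a constraint it is trivial to maximize a monotone $f$, whereas $\alpha>1-1/e$ is impossible with costs. These are constant-factor gaps. We know of no earlier published constraint for which a cost destroys constant-factor approximability.

\spara{Adding a budget:} An algorithm that handles $\I$ together with one knapsack constraint also handles costs, by guessing $c(\opt)$. A knapsack can be added at a constant loss when $\I$ has a good contention resolution scheme~\cite{CVZ} or is a $p$-system~\cite{BV}. For linear objectives, Lagrangian relaxation does this for every downward-closed $\I$~\cite{KS}. Theorem~\ref{thm:main}(c) shows that the last result has no submodular analogue.

\spara{Limits of oracles and of function classes:} The closest result in spirit is due to Bruggmann and Zenklusen~\cite{BZ}. They show that an oracle for linear optimization over a downward-closed family does not suffice for submodular maximization. Our result is one level higher, and it uses an actual algorithm in place of an oracle. It is also known that maxima of linear functions can be polynomially far from submodular~\cite{BDF}. The best profit inside a set is such a maximum, but we need a gap that survives scaling the costs.

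\spara{Techniques that we borrow:} We use the analysis of Greedy by Nemhauser, Wolsey and Fisher~\cite{NWF}, Sudan's list-decoding argument~\cite{Sud}, and the matroid construction of Balcan and Harvey~\cite{BH}. Our use of Hamming-distance concentration was inspired by the graphs of Alon, Moitra and Sudakov~\cite{AMS}. Apart from linear programming, the only outside result that we use without proof is the following. A bivariate polynomial over a finite field can be factored deterministically in time polynomial in its degree and the size of the field~\cite{Len}.

\section{Problem definition}\label{sec:def}

Let $V$ be a set of $n$ elements. A function $h:2^V\to\mathbb{R}$ is \emph{monotone} if $h(S)\le h(T)$ whenever $S\subseteq T$. It is \emph{submodular} if $h(S)+h(T)\ge h(S\cup T)+h(S\cap T)$ for all $S,T$. We write $h(T|S)=h(S\cup T)-h(S)$. Functions are accessed through value queries, and arithmetic on their values takes unit time. A \emph{constraint} is a non-empty family $\I\subseteq2^V$ that is closed under taking subsets.

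\begin{problem}[{\sc Benefit}]
Given a non-negative monotone submodular $h$, find $Q\in\I$ that maximizes $h(Q)$.
\end{problem}

\begin{problem}[{\sc Profit}]
Given a monotone submodular $f$ with $f(\emptyset)=0$ and costs $c(e)\ge0$, find $Q\in\I$ that maximizes $g(Q)=f(Q)-c(Q)$, where $c(Q)=\sum_{e\in Q}c(e)$.
\end{problem}

\spara{Approximation guarantees:} A $\gamma$-approximation for {\sc Benefit} returns a feasible set with at least $\gamma$ times the optimal value. An $(\alpha,s)$-approximation for {\sc Profit} returns a feasible $Q$ with
\[
\E[g(Q)]\ge\alpha f(\opt)-s\,c(\opt),
\]
where $\opt$ is an optimal solution. The usual choice is $s=1$. A larger $s$ makes the task easier.

\section{The cube instance}\label{sec:cube}

The most direct universal framework would replace $(f,c)$ by a monotone submodular \emph{surrogate} $h$, solve {\sc Benefit} for $h$, and then discard unprofitable elements. Let
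\[
\pi(S)=\max_{T\subseteq S}\bigl(f(T)-c(T)\bigr).
\]
A surrogate should satisfy $h\le\pi$, so that a large value of $h$ certifies a large profit. It should also be large on sets with high benefit and low cost. In this section we show that these two requirements conflict. The instance is also the building block for Theorem~\ref{thm:main}.

\spara{Parameters:} Fix an integer $m\ge6$ and put $\Gamma=2^m$, $d=5m$ and $t=15m$. Let $q$ be the largest power of two that is at most $\binom td$. Since $3^d\le\binom{3d}{d}\le(27/4)^d$, we have $\Gamma^6\le q\le\Gamma^{14}$. Put
\begin{equation}\label{eq:rho}
\rho=\frac{q}{\Gamma\,2^t}=\frac{q}{\Gamma^{16}}.
\end{equation}
This is a power of two between $\Gamma^{-10}$ and $\Gamma^{-2}$.

\spara{Elements, benefit and cost:} A string in $\{0,1,*\}^t$ describes a \emph{face} of the cube $\{0,1\}^t$, namely the vertices that agree with it outside the stars. The \emph{direction} of a face is the set of positions of its stars. Fix a collection $\cD$ of $q$ directions of size $d$, say the lexicographically first ones. The elements are the faces whose direction lies in $\cD$.

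The benefit $\mu(S)$ of a set of faces is the fraction of the vertices that they cover. A single face has benefit $2^{d-t}=\Gamma^{-10}$. Every face costs $\Gamma^{-11}$.

Two kinds of sets matter. The \emph{class} $P_I$ consists of the $\Gamma^{10}$ faces with direction $I\in\cD$. These faces partition the cube, so
\begin{equation}\label{eq:class}
\mu(P_I)=1,\qquad c(P_I)=1/\Gamma.
\end{equation}
The \emph{pencil} $N_v$ consists of the $q$ elements that contain the vertex $v$. The following two lemmas are proved in Appendix~\ref{app:cube}. The first says that every submodular function gives the pencils at least as much total value as the classes. The second says that pencils contain little profit.

\begin{lem}\label{lem:ineq}
Every non-negative monotone submodular function $h$ on these elements satisfies
\[
\sum_{I\in\cD}h(P_I)\le\sum_{v\in\{0,1\}^t}h(N_v).
\]
\end{lem}

\begin{lem}\label{lem:pencil}
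For every vertex $v$ and every $T\subseteq N_v$ we have $\mu(T)-c(T)\le\rho$.
\end{lem}

The two lemmas are compatible because a pencil draws almost all of its benefit from vertices far from $v$. Each face of the pencil contains very few of these vertices, too few to pay for the face.

\begin{thm}\label{thm:surrogate}
For infinitely many $n$ there are a coverage function $f$ and a uniform cost $c$ on $n$ elements with the following property. For every non-negative monotone submodular $h\le\pi$ there is a set $O$ with
\[
f(O)=1,\qquad c(O)\le n^{-1/24},\qquad h(O)\le n^{-1/24}.
\]
\end{thm}
\begin{proof}
Take $f=\mu$, so that $n=q\Gamma^{10}\le\Gamma^{24}$. The two lemmas give $\sum_{I\in\cD}h(P_I)\le2^t\rho=q/\Gamma$. Hence some class $O$ has $h(O)\le1/\Gamma$. The other two claims follow from~\eqref{eq:class}.
\end{proof}

\section{The {\tt Greedy-and-Decode} algorithm}\label{sec:alg}

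Theorem~\ref{thm:surrogate} does not yet give a hard problem, since an algorithm can try all $q$ classes. We now combine many copies of the cube instance so that there are exponentially many candidate solutions.

\spara{The ground set:} Let $G\ge2^{16}$ be a power of two. Use the cube instance with $\Gamma=G^4$, so that $q\le G^{56}$ and $2^t=G^{60}$. Let $\F$ be the field with $L=G^{60}$ elements. It has characteristic two, so it has an additive subgroup $H$ of size $q$.

For each $x\in\F$ and each coset $y+H$, take a separate copy of the cube instance. We call this copy the \emph{gadget} $(x,y+H)$, and we label its $q$ classes by the $q$ points of $\{x\}\times(y+H)$. The ground set $V$ is the disjoint union of the $L^2/q$ gadgets. It has one class $P_{x,y}$ for each point $(x,y)\in\F^2$, and
\[
n=L^2\Gamma^{10}=G^{160}.
\]

\spara{The constraint:} Split each class into $1/\rho$ \emph{pieces} of $\rho\Gamma^{10}$ faces each. A \emph{bundle} is either a piece or a pencil of one gadget. There are polynomially many bundles. Put
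\[
K=\frac{6L}{G\rho}.
\]
Let $\I_0$ consist of the sets that can be fractionally covered by $K$ bundles. That is, $S\in\I_0$ if there are weights $z_B\ge0$ on the bundles with $\sum_Bz_B\le K$ and $\sum_{B\ni e}z_B\ge1$ for all $e\in S$.

Let $\cP$ be the set of the $L^G$ polynomials $p\in\F[X]$ that have degree at most $G$ and $p(0)=0$. Each of them defines a \emph{candidate}
\[
C_p=\bigcup_{x\in\F}P_{x,p(x)}.
\]
For $\cA\subseteq\cP$ we define the constraint
\[
\I(\cA)=\I_0\cup\{S:S\subseteq C_p\text{ for some }p\in\cA\}.
\]
The family in Theorem~\ref{thm:main} is $\I(\cP)$.

\begin{algorithm}[t]
\textbf{Input:} Non-negative monotone submodular $h$, membership test for $\cA$.\\
\textbf{Output:} A set in $\I(\cA)$.
\begin{algorithmic}[1]
\STATE $S\gets\emptyset$
\FOR{$i=1,\dots,K$}
\STATE $S\gets S\cup B$, where $B$ is a bundle that maximizes $h(B|S)$
\ENDFOR
\STATE call a point $(x,y)\in\F^2$ \emph{heavy} if $h(P_{x,y}|S)>h(S)/(6L)$
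\STATE list all $p\in\cA$ whose graph contains more than $2L/G$ heavy points\label{line:list}
\RETURN the set of largest value among $S$ and the listed candidates $C_p$
\end{algorithmic}
\caption{The {\tt Greedy-and-Decode} algorithm for {\sc Benefit}.}\label{alg:decode}
\end{algorithm}

Algorithm~\ref{alg:decode} first runs Greedy over the bundles. After this, every pencil has a small marginal value. By Lemma~\ref{lem:ineq}, almost every class then has a small marginal value too. A candidate can be much better than the greedy set only if it uses many of the exceptional classes, and in that case its polynomial can be recovered. Appendix~\ref{app:decode} proves the following theorem, which gives Theorem~\ref{thm:main}(a).

\begin{thm}\label{thm:decode}
Suppose that membership in $\cA$ can be tested in polynomial time. Then so can membership in $\I(\cA)$, and Algorithm~\ref{alg:decode} is a deterministic polynomial-time $(1-1/e)$-approximation for {\sc Benefit} over $\I(\cA)$.
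\end{thm}

\section{The lower bounds}\label{sec:lower}

Algorithm~\ref{alg:decode} succeeds because the greedy set can stand in for every candidate that is not listed. With costs this substitution fails, since sets in $\I_0$ have little profit. An algorithm must then search among the candidates, and we can hide the only good one. The next theorem gives Theorem~\ref{thm:main}(b) and~(c).

\begin{thm}\label{thm:query}
Give every element of $V$ the cost $\Gamma^{-11}$. There are monotone submodular functions $f^p:2^V\to[0,L]$ with $f^p(\emptyset)=0$, one for each $p\in\cP$, such that the following hold.
\begin{enumerate}
\item[(i)] The unique optimum of {\sc Profit} for $f^p$ over $\I(\cP)$ is $C_p$. It has benefit $L$ and cost $L/G^4$.
\item[(ii)] For every randomized algorithm that makes at most $2^G$ value queries and returns $Q\in\I(\cP)$, there is a $p$ such that on input $f^p$ we have $\E[f^p(Q)-c(Q)]\le7L/G$.
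\end{enumerate}
\end{thm}

To deduce part~(b), note that $n^{-1/200}=G^{-4/5}>8/G$ and $n^{1/60}\le G^3$. Therefore
\begin{equation}\label{eq:target}
n^{-1/200}\,L-n^{1/60}\,L/G^4>7L/G.
\end{equation}
For part~(c), take $k=|C_p|=L\Gamma^{10}$, so that the optimal value is $L$. A set of at most $G^3k$ elements costs at most $L/G$. By~(ii), the expected benefit of the output is at most $8L/G<n^{-1/200}L$.

The separation does not depend on hiding the objective behind an oracle.

\begin{thm}\label{thm:np}
There is a class of constraints, with polynomial-size descriptions and a polynomial-time membership test, on which {\sc Benefit} has a deterministic polynomial-time $(1-1/e)$-approximation, while an $(n^{-1/200},n^{1/60})$-approximation for {\sc Profit} is NP-hard. The hardness holds for explicitly given coverage functions and uniform costs.
\end{thm}

Both theorems are proved in Appendix~\ref{app:lower}.

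\section{The {\tt Peeling} algorithm}\label{sec:peel}

We now show what can be done for an arbitrary constraint. Algorithm~\ref{alg:peel} repeatedly asks for a feasible set of high benefit, extracts profit from it, and removes it from the ground set. The extraction step $\mathtt{Prune}(D)$ is the online algorithm of~\cite{NET}. It starts with $Q=\emptyset$, scans $D$, and adds $e$ to $Q$ whenever $f(e|Q)>2c(e)$.

If none of the removed sets yields much profit, then none of them takes much benefit away from the optimum, so the process continues for many rounds. Each removed set must also be large, because its cheap elements have a large total cost. Together these facts exhaust the ground set. The details are in Appendix~\ref{app:peel}.

\begin{algorithm}[t]
\textbf{Input:} Benefit $f$, costs $c$, constraint $\I$, algorithm $\mathtt{A}$ for {\sc Benefit} over $\I$.\\
\textbf{Output:} A set in $\I$.
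\begin{algorithmic}[1]
\STATE record $\emptyset$ and all feasible singletons
\FOR{each $\theta\in\{c(e):e\in V\}$}
\STATE $U\gets\{e:c(e)\le\theta\}$
\REPEAT
\STATE $D\gets U\cap\mathtt{A}(h)$, where $h(S)=f(S\cap U)$
\STATE record $\mathtt{Prune}(D)$ and set $U\gets U\setminus D$
\UNTIL{$D=\emptyset$}
\ENDFOR
\RETURN the recorded set of largest profit
\end{algorithmic}
\caption{The {\tt Peeling} algorithm for {\sc Profit}.}\label{alg:peel}
\end{algorithm}

\begin{thm}\label{thm:peel}
Let $\I$ be any constraint and let $\mathtt{A}$ be a $\gamma$-approximation for {\sc Benefit} over $\I$, where $0<\gamma\le1$. Algorithm~\ref{alg:peel} makes $O(n^2)$ calls to $\mathtt{A}$ and returns $Q\in\I$ such that, for every $O\in\I$,
\[
f(Q)-c(Q)\ge\frac{\gamma}{11n^{1/3}}\,f(O)-c(O).
\]
\end{thm}

\section{Conclusions}

Balancing a submodular benefit against a linear cost can be polynomially harder than maximizing the benefit under the same constraint. The success of cost scaling therefore depends on the constraints and algorithms to which it has been applied, and cannot be derived from their approximation ratios alone. The loss of the best universal reduction lies between $n^{1/200}$ and $O(n^{1/3})$. We leave open the exact exponent, and whether a superconstant gap occurs for a constraint that arises in applications.

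\appendix

\section{Analysis of the cube instance}\label{app:cube}

\begin{proof}[Proof of Lemma~\ref{lem:ineq}]
Extend $h$ to all subsets of $\{0,1,*\}^t$ by ignoring the strings that are not elements. The extension is non-negative, monotone and submodular. Single out one coordinate, and let $Y$ be any set of strings on the other coordinates. By submodularity and then monotonicity,
\begin{align}
h(\{0,*\}\times Y)+h(\{1,*\}\times Y)
&\ge h(\{0,1,*\}\times Y)+h(\{*\}\times Y)\notag\\
&\ge h(\{0,1\}\times Y)+h(\{*\}\times Y).\label{eq:step}
\end{align}
For $0\le i\le t$, let $\sigma_i$ be the sum of $h(X_1\times\dots\times X_t)$ over the $2^t$ choices with
\[
X_j\in\bigl\{\{0,1\},\{*\}\bigr\}\text{ for }j\le i,\qquad
X_j\in\bigl\{\{0,*\},\{1,*\}\bigr\}\text{ for }j>i.
\]
Apply~\eqref{eq:step} in coordinate $i$ for each choice of the other factors. This gives $\sigma_{i-1}\ge\sigma_i$, and hence $\sigma_0\ge\sigma_t$.

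The product $\prod_j\{v_j,*\}$ is the set of all faces that contain $v$, so $\sigma_0=\sum_vh(N_v)$. The product with $\{*\}$ in the positions of $I$ and $\{0,1\}$ elsewhere is the set of all faces with direction $I$. Since $h\ge0$, it follows that $\sigma_t\ge\sum_{I\in\cD}h(P_I)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pencil}]
Let $W$ be the Hamming ball around $v$ of radius $4m-2=d-(m+2)$.

\spara{The ball is small.} For $1\le j\le d$ we have $\binom t{j-1}/\binom tj=j/(t-j+1)<1/2$. Using $\binom td<2q$, we get
\[
|W|\le\binom td\sum_{i\ge m+2}2^{-i}=\frac{1}{2\Gamma}\binom td\le\frac q\Gamma=\rho\,2^t.
\]

\spara{Each face lies mostly in the ball.} Take a uniformly random vertex of a face in $N_v$. Its distance $\xi$ from $v$ is binomial with parameters $5m$ and $1/2$. Markov's inequality for $4^\xi$ gives
\[
\Pr[\xi\ge4m-1]\le\frac{(5/2)^{5m}}{4^{4m-1}}=4\Bigl(\frac{3125}{4096}\Bigr)^m2^{-m}\le\frac1\Gamma,
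\]
where the last step uses $m\ge6$. So the part of the face outside $W$ is at most a $\Gamma^{-11}$ fraction of the cube. Consequently $\mu(T)\le\rho+|T|\,\Gamma^{-11}=\rho+c(T)$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:decode}}\label{app:decode}

We start with a standard fact about fractional covers. We will also apply it to a non-monotone function.

\begin{lem}\label{lem:cover}
Let $\phi$ be submodular with $\phi(\emptyset)=0$. Suppose that $\phi(T)\le\lambda$ whenever $T$ is a subset of a bundle. Then $\phi(S)\le K\lambda$ for every $S\in\I_0$.
\end{lem}
\begin{proof}
Taking $T=\emptyset$ shows that $\lambda\ge0$. Order $S$, and let $w(e)$ be the marginal value of $e$ with respect to its predecessors. Then $w(S)=\phi(S)$, and submodularity gives $w(T)\le\phi(T)$ for all $T\subseteq S$. Let $S^+=\{e\in S:w(e)>0\}$, and let $z$ be a fractional cover of $S$ of total weight at most $K$. Then
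\[
\phi(S)\le w(S^+)\le\sum_Bz_B\,w(B\cap S^+)\le\sum_Bz_B\,\phi(B\cap S^+)\le K\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
Let $S_i$ be the set after $i$ greedy steps. Put $S=S_K$ and $\eta=h(S)/(6L)$. The set $S$ is a union of at most $K$ bundles, so the output is feasible.

\spara{Testing membership.} Membership in $\I_0$ is a linear program of polynomial size. A set outside $\I_0$ meets more than $K\rho>G$ classes, since otherwise the pieces of these classes would cover it. At most one polynomial of degree at most $G$ passes through all the corresponding points. We find it by interpolation, if it exists, and test whether it belongs to $\cA$.

\spara{Comparing $S$ with sets in $\I_0$.} Let $O\in\I_0$. Lemma~\ref{lem:cover}, applied to $\phi=h(\cdot|S_i)$, gives
\[
h(O)-h(S_i)\le h(O|S_i)\le K\bigl(h(S_{i+1})-h(S_i)\bigr).
\]
Thus $h(O)-h(S_{i+1})\le(1-1/K)(h(O)-h(S_i))$. After $K$ steps, $h(S)\ge(1-1/e)h(O)$.

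\spara{Counting heavy points.} Fix a bundle $B$. By submodularity and monotonicity, each of the $K$ greedy steps gained at least $h(B|S)$. Therefore
\begin{equation}\label{eq:bundle}
h(B|S)\le h(S)/K=\rho G\eta.
\end{equation}
A class is a union of $1/\rho$ pieces, so
\begin{equation}\label{eq:max}
h(P_{x,y}|S)\le G\eta\qquad\text{for all }(x,y)\in\F^2.
\end{equation}
On average the classes satisfy a much better bound. Apply Lemma~\ref{lem:ineq} to $h(\cdot|S)$ inside one gadget, and use~\eqref{eq:bundle} for its pencils. By~\eqref{eq:rho}, the marginal values of its $q$ classes sum to at most $2^t\rho G\eta=q\eta/G^3$. Summing over the $L^2/q$ gadgets,
\[
\sum_{(x,y)\in\F^2}h(P_{x,y}|S)\le\frac{L^2}{G^3}\,\eta.
\]
A heavy point contributes more than $\eta$ to this sum. Hence there are at most $L^2/G^3$ heavy points, and there are none if $\eta=0$.

\spara{Computing the list.} We follow Sudan~\cite{Sud}. A polynomial $R(X,Y)$ with $\deg_XR\le L/G$ and $\deg_YR\le L/G^2$ has more than $L^2/G^3$ coefficients. By Gaussian elimination we can therefore find such an $R\ne0$ that vanishes at all heavy points.

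For $p\in\cP$, the polynomial $R(X,p(X))$ has degree at most $2L/G$. If the graph of $p$ contains more than $2L/G$ heavy points, this polynomial has too many roots and is identically zero. Then $Y-p(X)$ divides $R$. So we can carry out line~\ref{line:list} in polynomial time by factoring $R$ and testing its at most $L/G^2$ factors of this form.

\spara{Comparing $S$ with candidates.} Let $O\subseteq C_p$ with $p\in\cA$. If $p$ is listed, the output has value at least $h(C_p)\ge h(O)$. Otherwise, at most $2L/G$ of the $L$ points $(x,p(x))$ are heavy. We bound their marginal values by~\eqref{eq:max} and the others by $\eta$:
\[
h(O)\le h(S)+\sum_{x\in\F}h(P_{x,p(x)}|S)\le h(S)+\frac{2L}{G}\cdot G\eta+L\eta=\frac32\,h(S).
\]
Since $2/3>1-1/e$, the guarantee holds in all cases.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Throughout this appendix every element costs $\Gamma^{-11}$. For $S\subseteq V$ and $u\in\{0,1\}^t$, let $Z_u(S)$ be the set of gadgets in which some face of $S$ contains $u$. Define
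\[
f_0(S)=2^{-t}\sum_u|Z_u(S)|.
\]
This coverage function is the sum of the functions $\mu$ of all gadgets.

\begin{lem}\label{lem:f0}
Every $S\in\I_0$ has $f_0(S)-c(S)\le6L/G$. Every $S\subseteq C_p$ has $f_0(S)-c(S)\le L-L/G^4$, with equality exactly when $S=C_p$. Moreover, $f_0(C_p)=L$ and $c(C_p)=L/G^4$.
\end{lem}
\begin{proof}
A subset of a piece has benefit at most $\rho$. A subset of a pencil has profit at most $\rho$, by Lemma~\ref{lem:pencil}. Lemma~\ref{lem:cover} with $\phi=f_0-c$ now bounds the profit on $\I_0$ by $K\rho=6L/G$.

A candidate consists of one class from each of $L$ different gadgets. On its $L\Gamma^{10}$ elements, $f_0$ is linear with weight $\Gamma^{-10}$, which exceeds the cost $\Gamma^{-11}$. The remaining claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}

Given a 3-CNF formula $\Phi$, let $G$ be the least power of two that is at least $2^{16}$ and at least the length of $\Phi$. Regard $\Phi$ as a formula in $G$ variables. Let $\cA_\Phi$ consist of the polynomials $\sum_{i=1}^Ga_iX^i$ for which $(a_1,\dots,a_G)\in\{0,1\}^G$ satisfies $\Phi$. Theorem~\ref{thm:decode} gives the membership test and the algorithm for the constraints $\I(\cA_\Phi)$.

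Now consider {\sc Profit} for $f_0$, which can be written down in polynomial time. If $\Phi$ is unsatisfiable, the constraint is $\I_0$ and every feasible set has profit at most $6L/G$. If $\Phi$ is satisfiable, Lemma~\ref{lem:f0} shows that every optimum is a candidate. By~\eqref{eq:target}, an $(n^{-1/200},n^{1/60})$-approximate solution then has profit more than $7L/G$. So the profit of such a solution decides whether $\Phi$ is satisfiable.\qed

\subsection{Proof of Theorem~\ref{thm:query}}

We lower the benefit of all candidates but one. Let $A_p=\{(x,p(x)+H):x\in\F\}$ be the set of the $L$ gadgets that $C_p$ meets. For distinct $p,p'\in\cP$, the polynomial $p-p'$ is non-constant, so it takes each value in $H$ at most $G$ times. Hence
\begin{equation}\label{eq:overlap}
|A_p\cap A_{p'}|\le Gq\le G^{57}.
\end{equation}
Put $b=L/G=G^{59}$. For a set $Z$ of gadgets and sets $J,\cB\subseteq\cP$, define
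\[
\Psi(Z,J)=\Bigl|Z\cup\bigcup_{p\in J}A_p\Bigr|-(L-b)|J|,
\qquad
r_\cB(Z)=\min\Bigl\{L,\ \min_{J\subseteq\cB,\ |J|\le2G}\Psi(Z,J)\Bigr\}.
\]
This is a case of the construction of Balcan and Harvey~\cite{BH}. We include the short proof of the properties that we need.

\begin{lem}\label{lem:rank}
The function $r_\cB$ is monotone and submodular, and $0\le r_\cB(Z)\le|Z|$. Moreover, $r_\cB(A_p)\le b$ if $p\in\cB$, and $r_\cB(A_p)=L$ if $p\notin\cB$.
\end{lem}
\begin{proof}
For $|J|\le4G$, inclusion--exclusion and~\eqref{eq:overlap} give
\begin{equation}\label{eq:psi}
\Psi(Z,J)\ge\Psi(\emptyset,J)\ge b|J|-\binom{|J|}{2}G^{57}\ge\frac b2|J|.
\end{equation}
So $r_\cB\ge0$. The choice $J=\emptyset$ gives $r_\cB(Z)\le|Z|$. Monotonicity holds because $\Psi$ is monotone in $Z$.

For submodularity, take two sets $Z,Z'$. If one of them has value $L$, so does their union, and the required inequality follows from monotonicity. Otherwise, let $J$ and $J'$ attain the two inner minima. As a function of the pair $(Z,J)$, $\Psi$ is a coverage function minus a linear function. Hence
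\[
r_\cB(Z)+r_\cB(Z')\ge\Psi(Z\cup Z',J\cup J')+\Psi(Z\cap Z',J\cap J').
\]
The second term is at least $r_\cB(Z\cap Z')$. If $|J\cup J'|\le2G$, the first term is at least $r_\cB(Z\cup Z')$ by definition. If $2G<|J\cup J'|\le4G$, then by~\eqref{eq:psi} it is at least $bG=L\ge r_\cB(Z\cup Z')$.

If $p\in\cB$, the choice $J=\{p\}$ gives $r_\cB(A_p)\le b$. If $p\notin\cB$, then~\eqref{eq:overlap} and~\eqref{eq:psi} show that every admissible $J$ satisfies
\[
\Psi(A_p,J)\ge\Psi(\emptyset,J)+L-G^{57}|J|\ge L.\qedhere
\]
\end{proof}

\spara{The objectives.} Define
\[
f_\cB(S)=2^{-t}\sum_ur_\cB(Z_u(S)),\qquad f^*=f_\cP,\qquad f^p=f_{\cP\setminus\{p\}}.
\]
We have $Z_u(S\cup T)=Z_u(S)\cup Z_u(T)$ and $Z_u(S\cap T)\subseteq Z_u(S)\cap Z_u(T)$. So Lemma~\ref{lem:rank} implies that $f_\cB$ is monotone and submodular, with $0\le f_\cB\le\min\{L,f_0\}$. Every class covers the whole cube, so $Z_u(C_p)=A_p$ for all $u$, and thus $f_\cB(C_p)=r_\cB(A_p)$. Together with Lemma~\ref{lem:f0}, this gives
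\begin{equation}\label{eq:low}
f_\cB(S)-c(S)\le6L/G\qquad\text{for all }S\in\I(\cB).
\end{equation}

\spara{Part (i).} We have $f^p(C_p)=L$, so $C_p$ has profit $L-L/G^4$. Its proper subsets have smaller profit, by Lemma~\ref{lem:f0} and $f^p\le f_0$. All other feasible sets lie in $\I(\cP\setminus\{p\})$, and they have smaller profit by~\eqref{eq:low}.

\spara{Part (ii).} We first bound what one query reveals. Fix $S\subseteq V$. For each $u$, fix a set $J_u$ that attains the inner minimum in $r_\cP(Z_u(S))$. If $p$ lies in none of the sets $J_u$, then removing $p$ from $\cP$ changes none of these minima, and $f^p(S)=f^*(S)$. Hence $f^p(S)\ne f^*(S)$ for at most $2G\cdot2^t=2G^{61}$ polynomials $p$.

Fix the random bits of the algorithm and run it on $f^*$. Count its output $Q$ as one more query. Call $p$ \emph{exposed} if $f^p$ differs from $f^*$ on one of these queries. The fraction of exposed polynomials is at most
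\[
\frac{(2^G+1)\cdot2G^{61}}{G^{60G}}\le\frac1G.
\]
If $p$ is not exposed, the run on $f^p$ is identical and $f^p(Q)=f^*(Q)$. Its profit is then at most $6L/G$, by~\eqref{eq:low} with $\cB=\cP$. If $p$ is exposed, the profit is at most $L$. So the profit, averaged over $p\in\cP$, is at most $7L/G$. This bound remains true after averaging over the random bits, and therefore it holds in expectation for some fixed $p$.\qed

\section{Analysis of Algorithm~\ref{alg:peel}}\label{app:peel}

We first recall the guarantee of~\cite{NET} for $\mathtt{Prune}$, in a form that applies to every subset of $D$. Let $Q'=\mathtt{Prune}(D)$ and $T\subseteq D$. Every rejected element has $f(e|Q')\le2c(e)$, so $f(T)\le f(Q')+2c(T)$. The acceptance rule gives $f(Q')\ge2c(Q')$, so $f(Q')\le2g(Q')$. Hence
\begin{equation}\label{eq:prune}
f(T)\le2g(\mathtt{Prune}(D))+2c(T)\qquad\text{for all }T\subseteq D.
\end{equation}

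\begin{proof}[Proof of Theorem~\ref{thm:peel}]
All recorded sets are feasible, because $\I$ is closed under subsets. There are at most $n$ thresholds, and each takes at most $n+1$ rounds.

Let $\alpha=\gamma/(11n^{1/3})$ and $M=f(O)$. Suppose for contradiction that $g(Q)<\alpha M-c(O)$. Since $g(Q)\ge0$, we have $M>0$ and $c(O)<\alpha M$. Moreover, every recorded set has profit less than $\alpha M$.

\spara{Expensive elements.} Let $U_0=\{e:c(e)\le8\alpha^2M\}$ and $X=O\setminus U_0$. Since $c(O)<\alpha M$, we have $|X|\le1/(8\alpha)$. Each element of $X$ was recorded as a singleton, so
\[
f(X)\le\sum_{e\in X}f(\{e\})\le|X|\,\alpha M+c(X)\le M/8+c(X).
\]
In particular $f(X)<M$, so $U_0$ is not empty. It is therefore the initial set $U$ for one of the thresholds. Let $D_1,D_2,\dots$ be the disjoint sets removed for this threshold, and let $U_i=U_0\setminus(D_1\cup\dots\cup D_i)$.

\spara{Much of $O$ survives.} Suppose that $i$ rounds have been completed, where $0\le i\le1/(16\alpha)$. By subadditivity and~\eqref{eq:prune},
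\begin{align*}
M&\le f(X)+\sum_{j\le i}f(O\cap D_j)+f(O\cap U_i)\\
&\le M/8+2i\alpha M+2c(O)+f(O\cap U_i)\le M/2+f(O\cap U_i).
\end{align*}
The guarantee of $\mathtt{A}$ now gives $f(D_{i+1})\ge\gamma M/2$. In particular $D_{i+1}\ne\emptyset$, so the loop continues.

\spara{The removed sets are large.} Apply~\eqref{eq:prune} with $T=D_{i+1}$, and use $\alpha\le\gamma/8$:
\[
\gamma M/2\le2\alpha M+2c(D_{i+1})\le\gamma M/4+16\alpha^2M\,|D_{i+1}|.
\]
Thus $|D_{i+1}|\ge\gamma/(64\alpha^2)$. This holds for more than $1/(16\alpha)$ disjoint sets, so
\[
n>\frac{\gamma}{1024\,\alpha^3}=\frac{1331\,n}{1024\,\gamma^2}>n,
\]
a contradiction.
\end{proof}

\end{document}
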